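# Sharp Norm Inequalities for Unfoldings of π-Orthogonal Decomposable Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unfoldings of an order-$k$ tensor are indexed by the partitions of $\{1,\dots,k\}$. Wang, Dao Duc, Fischer and Song showed that a $\pi$-orthogonal decomposable tensor has the same spectral norm at all partitions in the upper cone of $\pi$. We determine how far this extends. The norm at a partition $\tau$ equals the largest weight, for all such tensors in all dimensions, exactly when a fractional covering number of $(\pi,\tau)$ is at least two. For every pair $(\pi,\tau)$, a linear program bounds the ratio of the norm to the largest weight. The bound is sharp in all dimensions up to a factor depending only on $k$, and it is attained exactly in infinitely many. No algorithm can decide whether the bounds for a given list of unfoldings are attained by one tensor of some side length $d\ge2$.

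## 1. Introduction

Tensors with an orthogonal decomposition are among the few higher-order tensors whose spectral norm is easy to describe, and they underlie many estimators for latent variable models [2]. Algorithms for them often begin by merging modes. It is therefore useful to know which mergers preserve the norm and how much the others can inflate it.

Wang, Dao Duc, Fischer and Song [15] studied this question on the partition lattice. They compared the spectral norms of any two unfoldings of an arbitrary tensor. They also introduced $\pi$-orthogonal decomposable ($\pi$-OD) tensors, whose rank-1 terms are orthonormal on each block of a partition $\pi$. For these tensors the norm is constant on the coarsenings of $\pi$, vectorization excepted. Elsewhere on the lattice, their general inequality typically leaves a gap polynomial in the dimension.

Two other lines of work are relevant. The first concerns the sharpness of the comparison between the Frobenius and spectral norms, for general tensors [9] and for nonnegative tensors [4]. The second concerns weaker forms of orthogonality; see [12] for a recent contribution. The closest work to ours is that of Derksen [5]. He showed that the weights of a *2-orthogonal* decomposition determine its spectral and nuclear norms, and that his orthogonality parameter adds over disjoint groups of modes.

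Our goal is the optimal comparison between $\|\mathrm{Unfold}_\tau(\mathcal A)\|_\sigma$ and the largest weight of a $\pi$-OD tensor $\mathcal A$, for every pair $(\pi,\tau)$. We obtain it from a linear program, exactly in infinitely many dimensions and up to a factor depending on $k$ in the rest. We then identify all partitions at which the norm is invariant in every dimension. Finally, we show that exact equality in our bounds can encode orthogonal Latin squares, and that simultaneous equality is undecidable.

The upper bounds use entropy and Hölder arguments in the style of Friedgut [7] and Finner [6]. The examples come from distributed storage: each block of $\tau$ stores part of a file, and each block of $\pi$ must recover all of it. That codes meet fractional covering and cut bounds in such problems is due to Naor and Roth [11] and to Ahlswede, Cai, Li and Yeung [1].

Section 2 fixes notation, and Section 3 builds tensors from codes. Section 4 proves the main inequality and its sharpness. Section 5 characterizes invariance, Section 6 treats exact equality, and Section 7 discusses what remains open.

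## 2. Orthogonal decomposable tensors and their unfoldings

We work with real tensors $\mathcal A\in\mathbb R^{d_1\times\cdots\times d_k}$, where $k\ge2$. The tensor has *side* $d$ if all $d_i=d$. For $S\subseteq[k]$, put
$$H_S=\bigotimes_{i\in S}\mathbb R^{d_i},\qquad D(S)=\prod_{i\in S}d_i,$$
so that $H_\emptyset=\mathbb R$ and $D(\emptyset)=1$.

Let $\mathcal P_{[k]}$ be the lattice of partitions of $[k]$, ordered by refinement, with greatest element $\mathbf 1_{[k]}=\{[k]\}$. For $\tau\in\mathcal P_{[k]}$, the unfolding $\mathcal A_\tau=\mathrm{Unfold}_\tau(\mathcal A)$ is $\mathcal A$ regarded as an element of $\bigotimes_{C\in\tau}H_C$. Its spectral norm is
$$\|\mathcal A_\tau\|_\sigma=\max\Big\{\big\langle\mathcal A,\textstyle\bigotimes_{C\in\tau}u_C\big\rangle: u_C\in H_C,\ \|u_C\|_2=1\Big\}.$$
The dual norm is the nuclear norm $\|\mathcal A_\tau\|_*$.

**Definition 2.1** ([15, Definition 5.1]). A tensor is *$\pi$-OD* with weights $\lambda_1\ge\dots\ge\lambda_r>0$ if
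$$\mathcal A=\sum_{n=1}^r\lambda_n\,a_1^n\otimes\cdots\otimes a_k^n,$$
where the $a_i^n$ are unit vectors and, for each $B\in\pi$, the vectors $a_B^1,\dots,a_B^r$ are orthonormal. Here $a_S^n=\bigotimes_{i\in S}a_i^n$.

We have normalized the factors and dropped zero weights, which does not change the class of nonzero tensors. Note that $r\le D(B)$ for all $B\in\pi$. Testing against the first term gives
$$\|\mathcal A_\tau\|_\sigma\ge\lambda_1\qquad\text{for every }\tau\in\mathcal P_{[k]}.\tag{1}$$
By [15, Lemma 5.3 and Theorem 5.5], equality holds on the *upper cone* $\{\tau:\pi\le\tau<\mathbf 1_{[k]}\}$.

Throughout, $B$ denotes a block of $\pi$ and $C$ a block of $\tau$.

## 3. Codes and the tensors they generate

A *code* is a nonempty set $W\subseteq[d_1]\times\cdots\times[d_k]$. Let $W_S$ be its projection onto the coordinates in $S$, and let $\mathcal T^W$ be the zero-one tensor with support $W$. We call $W$ *$\pi$-decodable* if the projection $W\to W_B$ is injective for every $B\in\pi$.

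**Lemma 3.1** (Code Tensors). *If $W$ is $\pi$-decodable, then $\mathcal T^W$ is $\pi$-OD with $|W|$ weights equal to one, and*
$$\|\mathcal T^W_\tau\|_\sigma\ge |W|\prod_{C\in\tau}|W_C|^{-1/2}.$$

*Proof.* Distinct words give distinct standard basis vectors of each $H_B$. For the bound, take $u_C$ to be the normalized indicator vector of $W_C$. ∎

The next construction is Hermite interpolation, as in the codes of Rosenbloom and Tsfasman [13].

**Lemma 3.2** (Interpolation Codes). *Let $Q\ge|\tau|$ be a prime power. Let $t$, $s_C$ and $m_i$ be nonnegative integers with $Q^{m_i}\le d_i$, and put*
$$s_{B,C}=\min\Big(s_C,\sum_{i\in B\cap C}m_i\Big).$$
*If $t\le\sum_Cs_{B,C}$ for every $B\in\pi$, then there is a $\pi$-decodable, $\mathbb F_Q$-linear code $W$ with $|W|=Q^t$ and $|W_C|\le Q^{s_C}$ for every $C\in\tau$.*

*Proof.* Identify $\mathbb F_Q^{m_i}$ with a subset of $[d_i]$, and choose distinct points $z_C\in\mathbb F_Q$. We assign a word to each polynomial $f\in\mathbb F_Q[X]$ of degree less than $t$. For each pair $(B,C)$, expand $f$ in powers of $X-z_C$. Write the first $s_{B,C}$ coefficients into the coordinates in $B\cap C$, in a fixed order, and pad with zeros.

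The coordinates in $C$ depend only on the first $s_C$ coefficients at $z_C$, so $|W_C|\le Q^{s_C}$. If the coordinates in $B$ all vanish, then $f$ is divisible by $\prod_C(X-z_C)^{s_{B,C}}$. This product has degree at least $t$, so $f=0$. By linearity, the coordinates in $B$ determine $f$. ∎

## 4. Sharp norm inequalities on the partition lattice

Given a $\pi$-OD tensor and unit vectors $u_C\in H_C$, write
$$g_C(n)=|\langle u_C,a_C^n\rangle|\in[0,1].$$
All our upper bounds rest on the following lemma.

**Lemma 4.1** (Block Inequality). *For every $B\in\pi$ and every set of blocks $J\subseteq\tau$,*
$$\sum_{n=1}^r\prod_{C\in J}g_C(n)^2\le\prod_{C\in\tau\setminus J}D(B\cap C).$$

*Proof.* Regard $u_C$ as a linear map $U_C:H_{B\cap C}\to H_{C\setminus B}$ of Frobenius norm one. Then
$$g_C(n)=|\langle U_Ca_{B\cap C}^n,a^n_{C\setminus B}\rangle|\le\|U_Ca_{B\cap C}^n\|_2.$$
Let $L$ be the map on $H_B=\bigotimes_CH_{B\cap C}$ that acts as $U_C$ on the factors with $C\in J$ and as the identity on the others. Since the $a_B^n$ are orthonormal,
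$$\sum_n\prod_{C\in J}g_C(n)^2\le\sum_n\|La_B^n\|_2^2\le\|L\|_F^2=\prod_{C\notin J}D(B\cap C).\qquad∎$$

**Definition 4.2.** For $r\in\mathbb N_+\cup\{\infty\}$, let $\log K_r(\pi,\tau)$ be the maximum of
$$h-\frac12\sum_{C\in\tau}x_C$$
over all $0\le h\le\log r$ and $x_C\ge0$ such that
$$h\le\sum_{C\in\tau}\min\big(x_C,\ \log D(B\cap C)\big)\qquad\text{for every }B\in\pi.\tag{2}$$

Expanding the minima turns this into a linear program. The value of $K_r$ does not depend on the base of the logarithm. For side $d\ge2$ we may use base $d$, so that $\log D(B\cap C)=|B\cap C|$. Hence
$$K_\infty(\pi,\tau)=d^{\alpha(\pi,\tau)}$$
for a rational number $\alpha(\pi,\tau)\ge0$ that does not depend on $d$.

**Example 4.3.** Let $k=2\ell\ge4$, and take
$$\pi=\{\{1,2\},\{3,4\},\dots,\{k-1,k\}\},\qquad \tau=\{\{2,3\},\{4,5\},\dots,\{k,1\}\}.$$
Averaging the constraints (2) gives $h\le\frac2\ell\sum_C\min(x_C,1)$. Thus $\alpha=\max(0,2-\ell/2)$, attained with all $x_C=0$ or all $x_C=1$. So $K_\infty$ equals $d$ for $\ell=2$, $\sqrt d$ for $\ell=3$, and $1$ for $\ell\ge4$. In contrast, comparing $\tau$ with the upper cone by [15, Theorem 4.8] gives at best the factor $d$ for every $\ell$.

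**Theorem 4.4** (Sharp spectral norm inequality). *Let $\pi,\tau\in\mathcal P_{[k]}$, and let the dimensions and $r$ be arbitrary.*

*(a) Every $\pi$-OD tensor with at most $r$ terms satisfies*
$$\lambda_1\le\|\mathcal A_\tau\|_\sigma\le K_r(\pi,\tau)\,\lambda_1 .$$

*(b) Some zero-one $\pi$-OD tensor with at most $r$ terms, all of weight one, satisfies*
$$\|\mathcal A_\tau\|_\sigma\ge(2k)^{-k}K_r(\pi,\tau).$$

*(c) There is a positive integer $N=N(\pi,\tau)$ such that, for every prime power $Q\ge k$, some $\pi$-OD tensor of side $d=Q^N$ satisfies*
$$\|\mathcal A_\tau\|_\sigma=d^{\alpha(\pi,\tau)}\lambda_1.$$

**Remark 4.5.** The partitions need not be comparable. In (a), the factors within a single mode need not be orthogonal to one another. The tensors in (b) and (c) use only standard basis vectors, so this extra freedom never increases the exponent.

*Proof of Theorem 4.4.* Part (a): The lower bound is (1). For the upper bound, choose unit vectors $u_C$ attaining the norm, and put $Z=\sum_n\prod_Cg_C(n)$. Then
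$$0<\|\mathcal A_\tau\|_\sigma\le\lambda_1Z.$$
Define a probability distribution by $\mu_n=Z^{-1}\prod_Cg_C(n)$. With sums taken over its support, set
$$h=-\sum_n\mu_n\log\mu_n,\qquad x_C=-\sum_n\mu_n\log g_C(n)^2.\tag{3}$$
Then $0\le h\le\log r$, each $x_C\ge0$, and
$$\log Z=h-\tfrac12\sum_Cx_C.$$

It remains to check (2). For any $B\in\pi$ and $J\subseteq\tau$, Jensen's inequality and Lemma 4.1 give
$$h-\sum_{C\in J}x_C=\sum_n\mu_n\log\frac{\prod_{C\in J}g_C(n)^2}{\mu_n}\le\sum_{C\notin J}\log D(B\cap C).$$
The choice $J=\{C:x_C\le\log D(B\cap C)\}$ yields (2). Hence $Z\le K_r(\pi,\tau)$.

Part (b): Let $Q$ be a power of two with $k\le Q<2k$, and take logarithms to base $Q$. Given an optimal $(h,x)$, put
$$m_i=\lfloor\log d_i\rfloor,\qquad s_C=\lfloor x_C\rfloor,\qquad t=\max(0,\lceil h\rceil-k).$$
In the notation of Lemma 3.2,
$$s_{B,C}\ge\min\big(x_C,\log D(B\cap C)\big)-|B\cap C|.$$
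By (2), the nonnegative integer $\sum_Cs_{B,C}$ is at least $h-k$, and hence at least $t$. Lemma 3.2 therefore supplies a code with $Q^t\le Q^h\le r$ words. By Lemma 3.1, the norm of its tensor at $\tau$ is at least
$$Q^{\,t-\frac12\sum_Cs_C}\ge Q^{-k}K_r(\pi,\tau).$$

Part (c): Take a rational optimum $(h,x)$ of the program defining $\alpha$, and let $N$ be a common denominator. Apply Lemma 3.2 with $m_i=N$, $s_C=Nx_C$ and $t=Nh$. Lemma 3.1 gives norm at least $d^\alpha$, and (a) gives equality. ∎

The theorem also determines the worst case for any prescribed weights, up to a logarithm.

**Corollary 4.6.** *Fix $\lambda_1\ge\dots\ge\lambda_r>0$ with $r\le\min_BD(B)$, and put $\Lambda=\max_{n\le r}\lambda_nK_n(\pi,\tau)$. Over the $\pi$-OD tensors with these weights,*
$$(2k)^{-k}\Lambda\le\sup\|\mathcal A_\tau\|_\sigma\le(1+\log_2r)\,\Lambda .$$

*Proof.* For the upper bound, apply Theorem 4.4(a) to each group of terms with $2^j\le n<2^{j+1}$, and add the results.

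For the lower bound, fix $n$ and take the code from Theorem 4.4(b) with at most $n$ words. Give these words the largest weights. Enlarge the code to $r$ words by repeatedly choosing an unused tuple on each block of $\pi$, and assign the remaining weights to the new words. The test vectors in Lemma 3.1 are nonnegative, so the norm is at least $(2k)^{-k}\lambda_nK_n$. ∎

**Remark 4.7.** The upper bound tolerates inexact orthogonality. Suppose only that, for each $B$, the Gram matrix of the $a_B^n$ has spectral norm at most $\kappa$. The right side of Lemma 4.1 is then multiplied by $\kappa$. The point (3) becomes feasible once $h$ is replaced by $\max(0,h-\log\kappa)$. Hence $\|\mathcal A_\tau\|_\sigma\le\kappa K_r(\pi,\tau)\lambda_1$.

## 5. Fractional covers and norm equality beyond upper cones

We now ask what holds independently of the dimensions. The answer depends only on which blocks of $\pi$ and $\tau$ meet. Write $B\sim C$ when $B\cap C\ne\emptyset$.

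**Definition 5.1.** The *fractional covering number* of $(\pi,\tau)$ is
$$\nu(\pi,\tau)=\min\Big\{\sum_Cx_C:\ x\ge0,\ \sum_{C\sim B}x_C\ge1\text{ for all }B\Big\}.$$
By linear programming duality,
$$\nu(\pi,\tau)=\max\Big\{\sum_By_B:\ y\ge0,\ \sum_{B\sim C}y_B\le1\text{ for all }C\Big\}.\tag{4}$$
In particular, $\nu$ is rational and at least one.

**Proposition 5.2** (Dimension-Free Inequalities). *Let $\nu=\nu(\pi,\tau)$, $p=\max(1,2/\nu)$ and $1/p+1/q=1$. Every $\pi$-OD tensor satisfies*
$$\|\mathcal A_\tau\|_\sigma\le\|\lambda\|_q,\qquad \|\mathcal A_\tau\|_*\ge\|\lambda\|_p .$$
*If $\nu<2$, then for infinitely many $d$ some $\pi$-OD tensor of side $d$, with $d$ weights equal to one, attains both bounds:*
$$\|\mathcal A_\tau\|_\sigma=d^{1-\nu/2},\qquad\|\mathcal A_\tau\|_*=d^{\nu/2}.$$

*Proof.* Let $y$ attain (4). For unit vectors $u_C$, put
$$G(n)=\prod_Cg_C(n),\qquad G_B(n)=\prod_{C\sim B}g_C(n).$$
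Lemma 4.1 gives $\sum_nG_B(n)^2\le1$. Since $g_C\le1$, we have $G\le\prod_BG_B^{y_B}$. The weighted arithmetic–geometric mean inequality then gives
$$\sum_nG(n)^{2/\nu}\le\sum_B\frac{y_B}\nu\sum_nG_B(n)^2\le1.$$
In the terminology of [5], the terms of $\mathcal A_\tau$ are $\nu$-orthogonal. It follows that $\|G\|_p\le1$, and Hölder's inequality gives the spectral bound.

Next, let $\mathcal A'$ have the same terms as $\mathcal A$, with arbitrary weights $\lambda'\ge0$. Then
$$\sum_n\lambda_n\lambda_n'=\langle\mathcal A,\mathcal A'\rangle\le\|\mathcal A_\tau\|_*\|\lambda'\|_q.$$
Optimizing over $\lambda'$ gives the nuclear bound.

Now suppose $\nu<2$. Take a rational optimal cover $x$, which necessarily has all $x_C\le1$. Let $t$ be any common denominator, and let $Q\ge k$ be a power of two. Apply Lemma 3.2 with $s_C=tx_C$, $m_i=t$ and $d=Q^t$. The resulting code has $|W|=d$ and $\prod_C|W_C|\le d^\nu$. By Lemma 3.1, $\|\mathcal T^W_\tau\|_\sigma\ge d^{1-\nu/2}$.

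The code $W$ is a subgroup of the elementary abelian 2-group $\prod_CW_C$. Its indicator is the average of the characters that are trivial on $W$. Each character is a product of $\pm1$-valued functions on the sets $W_C$, so it is a rank-1 tensor of norm $\prod_C|W_C|^{1/2}$. Hence $\|\mathcal T^W_\tau\|_*\le d^{\nu/2}$. ∎

**Theorem 5.3** (The full invariance set). *For $\pi,\tau\in\mathcal P_{[k]}$, the following are equivalent. In (b)–(d), $\mathcal A$ ranges over the $\pi$-OD tensors of all dimensions.*

*(a) $\nu(\pi,\tau)\ge2$.*

*(b) $\|\mathcal A_\tau\|_\sigma=\lambda_1$ for every $\mathcal A$.*

*(c) The ratio $\|\mathcal A_\tau\|_\sigma/\lambda_1$ is bounded.*

*(d) $\|\mathcal A_\tau\|_*=\sum_n\lambda_n$ for every $\mathcal A$.*

*Proof.* If $\nu\ge2$, then $p=1$ and $q=\infty$ in Proposition 5.2. Together with (1) and the triangle inequality, this gives (b)–(d). If $\nu<2$, the tensors in that proposition violate (b)–(d). ∎

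**Corollary 5.4.** *The equivalent conditions of Theorem 5.3 hold in each of the following cases.*

*(a) There are two blocks of $\pi$ such that no block of $\tau$ meets both.*

*(b) Every block of $\tau$ meets at most half of the blocks of $\pi$.*

*For a matricization $\tau=\{S,S^c\}$, they hold if and only if each of $S$ and $S^c$ contains a block of $\pi$.*

*Proof.* In (4), take $y_B=1$ on the two blocks for (a), and $y_B=2/|\pi|$ on all blocks for (b). For a matricization, sufficiency follows from (a). If $S$ contains no block of $\pi$, then $S^c$ meets every block, and so $\nu=1$. ∎

For $\pi\ne\mathbf 1_{[k]}$, case (a) includes the upper cone and all refinements of its members. It can also be deduced from the SVD of a suitable matricization. The next example shows that the fractional condition goes further.

**Example 5.5.** Let $k=12$, and label the modes by the ordered pairs $(i,j)$ of distinct elements of $[4]$. Let $\pi$ group the modes by their first entry, and let $\tau$ pair $(i,j)$ with $(j,i)$. By Corollary 5.4(b), $\|\mathcal A_\tau\|_\sigma=\lambda_1$ for every $\pi$-OD tensor.

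However, any two blocks of $\pi$ meet a common block of $\tau$. Thus no matricization coarser than $\tau$ has a block of $\pi$ on each side. Each such matricization has $\nu=1$, and its norm can reach $\sqrt d\,\lambda_1$.

## 6. Extremal tensors and simultaneous equality

Call a $\pi$-OD tensor of side $d\ge2$ *extremal at $\tau$* if
$$\|\mathcal A_\tau\|_\sigma=d^{\alpha(\pi,\tau)}\lambda_1.$$
By Theorem 4.4(c), each $\tau$ has extremal tensors for infinitely many $d$. We now ask what happens for other $d$, and whether one tensor can be extremal at several partitions. In this section logarithms have base $d$.

Let $M$ be a matroid on a finite set $E$, with rank function $\operatorname{rk}$. A code $W\subseteq[d]^E$ *represents* $M$ if $|W_S|=d^{\operatorname{rk}(S)}$ for all $S\subseteq E$. These are the almost affine codes of [14]. The matroids that have such a representation for some $d\geq2$ are the *entropic* matroids; see Matúš [10] for the equivalence with the definition by random variables. We will use the following result.

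**Theorem 6.1** (Kühne and Yashfe [8]). *No algorithm decides whether a given finite matroid is entropic.*

We encode a matroid by splitting each of its elements into three shares.

**Definition 6.2.** Suppose that $M$ has at least two bases. Put $V=E\times\{0,1,2\}$. For each basis $I$ and each $j\in\{0,1,2\}$, let
$$R_{I,j}=V\setminus\big((E\setminus I)\times\{j\}\big).$$
The modes are the triples $(I,j,v)$ with $v\in R_{I,j}$.

- The partition $\pi_M$ groups the modes by $(I,j)$. Each of its blocks has size $b=2|E|+\operatorname{rk}(E)$.
- The partition $\tau_\emptyset$ groups the modes by $v$, into blocks $C_v$. Each $C_v$ has at least four modes, since every basis contributes at least two.
- For nonempty $S\subseteq E$, let $V_S=S\times\{0,1,2\}$. The partition $\tau_S$ is obtained from $\tau_\emptyset$ by merging the blocks $C_v$, $v\in V_S$, into one block $C_S$.

We put $b_S=2|S|+\operatorname{rk}(S)$. When $S=\emptyset$, we take $V_S=\emptyset$ and omit all terms involving $C_S$.

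**Lemma 6.3.** *For every $S\subseteq E$, the program defining $\alpha(\pi_M,\tau_S)$ has the unique optimum*
$$h=b,\qquad x_{C_S}=b_S,\qquad x_{C_v}=1\quad(v\notin V_S).$$

*Proof.* We have $|R_{I,j}\cap V_S|=2|S|+|I\cap S|\le b_S$, so the stated point is feasible.

Choose a basis $I$ with $|I\cap S|=\operatorname{rk}(S)$. Averaging (2) over the three blocks $(I,j)$ gives
$$h\le\min(x_{C_S},b_S)+\sum_{v\notin V_S}\theta_v\min(x_{C_v},1),$$
where $\theta_v\in\{2/3,1\}$ and $\sum_{v\notin V_S}\theta_v=b-b_S$. The objective is therefore at most
$$\Big[\min(x_{C_S},b_S)-\tfrac12x_{C_S}\Big]+\sum_{v\notin V_S}\Big[\theta_v\min(x_{C_v},1)-\tfrac12x_{C_v}\Big].$$
Since $\theta_v>1/2$, each bracket has its unique maximum at the stated value. The stated point attains the resulting bound. ∎

**Theorem 6.4** (Extremal tensors and matroids). *Let $M$ have at least two bases, and let $d\ge2$.*

*(a) Some $\pi_M$-OD tensor of side $d$ is extremal at $\tau_\emptyset$ if and only if some code $W\subseteq[d]^E$ projects bijectively onto $[d]^I$ for every basis $I$.*

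*(b) Some $\pi_M$-OD tensor of side $d$ is extremal at all the $\tau_S$, $S\subseteq E$, if and only if some code $W\subseteq[d]^E$ represents $M$.*

*Proof.* **From codes to tensors.** Let $W$ be as in (a). Every representation of $M$ is such a code. Identify $[d]$ with $\mathbb Z_d$, and define
$$W'=\big\{w\in\mathbb Z_d^V:\ (w_{e,0}+w_{e,1}+w_{e,2})_{e\in E}\in W\big\}.$$
Then $|W'|=d^b$. The coordinates in $R_{I,j}$ determine the sums for $e\in I$, hence all the sums, and hence the missing shares.

Writing $w_v$ in mode $(I,j,v)$ therefore gives a $\pi_M$-decodable code. Its projection onto each $C_v$ has at most $d$ elements. If $W$ represents $M$, its projection onto $C_S$ has $d^{b_S}$ elements. By Lemmas 3.1 and 6.3, its tensor is extremal at $\tau_\emptyset$ in case (a), and at every $\tau_S$ in case (b).

**From tensors to codes, part (a).** Let $\mathcal A$ be extremal at $\tau_\emptyset$, with maximizing vectors $u_C$. The point (3) must then be optimal. By Lemma 6.3, $h=b$ and $x_C=1$ for all $C$. Since $r\le d^b$, it follows that $r=d^b$ and that $\mu$ is uniform.

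The $a_B^n$ thus form an orthonormal basis of $H_B$ for every $B$. Taking a partial trace gives, for every mode $i$,
$$\sum_na_i^n(a_i^n)^T=\frac rd\,\mathrm{Id},\qquad\text{and hence}\qquad\sum_{n,n'}\langle a_i^n,a_i^{n'}\rangle^2=\frac{r^2}d.\tag{5}$$

Fix $C\in\tau_\emptyset$ and $i\in C$, and regard $u_C$ as a map $U:H_{\{i\}}\to H_{C\setminus\{i\}}$. By $x_C=1$, the arithmetic–geometric mean inequality and (5),
$$\frac1d=\Big(\prod_ng_C(n)^2\Big)^{1/r}\le\frac1r\sum_ng_C(n)^2\le\frac1r\sum_n\|Ua_i^n\|_2^2=\frac1d .$$
Equality holds throughout, so $Ua_i^n=\pm d^{-1/2}a^n_{C\setminus\{i\}}$ for every $n$. The Gram matrix of the vectors $a^n_{C\setminus\{i\}}$ therefore has rank at most $d$. Its trace is $r$, so
$$\sum_{n,n'}\ \prod_{l\in C\setminus\{i\}}\langle a_l^n,a_l^{n'}\rangle^2\ge\frac{r^2}d.\tag{6}$$

Let $l,l'\in C$ be distinct, and choose $i\in C\setminus\{l,l'\}$. Each summand in (6) is at most $\langle a_l^n,a_l^{n'}\rangle^2$, and these numbers sum to $r^2/d$ by (5). Equality must hold term by term. Thus
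$$\langle a_l^n,a_l^{n'}\rangle\ne0\quad\Longrightarrow\quad|\langle a_{l'}^n,a_{l'}^{n'}\rangle|=1 .$$
As $l$ and $l'$ were arbitrary, any two terms are either parallel in every mode of $C$ or orthogonal in every mode of $C$.

For $C=C_v$, this splits the terms into at most $d$ classes. Let $w_v(n)\in[d]$ be the class of term $n$. Distinct terms are orthogonal on each block of $\pi_M$, so the map
$$n\longmapsto(w_v(n))_{v\in R_{I,j}}\tag{7}$$
is injective. Since $r=d^b$, it is a bijection onto $[d]^{R_{I,j}}$. Define
$$W=\big\{(w_{e,0}(n))_{e\in E}:\ n\in[r],\ \ w_{e,1}(n)=w_{e,2}(n)=1\text{ for all }e\in E\big\}.$$
Because $R_{I,0}=(I\times\{0\})\cup(E\times\{1,2\})$, this code projects bijectively onto $[d]^I$ for every basis $I$.

**From tensors to codes, part (b).** Suppose that $\mathcal A$ is also extremal at $\tau_S$, where $S\neq\emptyset$, and take maximizing vectors for $\tau_S$. By Lemma 6.3, the new distribution $\mu$ is again uniform, and $x_{C_S}=b_S$.

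Up to sign, the vectors $a^n_{C_S}$ form an orthonormal family indexed by the values of
$$\omega(n)=(w_v(n))_{v\in V_S}.$$
Hence $g_{C_S}(n)^2$ is a function of $\omega(n)$, and this function sums to at most one over the distinct values of $\omega$. By Gibbs' inequality, the Shannon entropy of $\omega(n)$, for uniform $n$, is at most $x_{C_S}=b_S$.

Choose a basis $I$ with $|I\cap S|=\operatorname{rk}(S)$. By (7), the $b_S$ coordinates of $\omega$ in $R_{I,0}\cap V_S$ are jointly uniform. They already have entropy $b_S$, so they determine $\omega$. Consequently, for words of $W$, the coordinates in $I\cap S$ take all possible values and determine the coordinates in $S$. Thus $|W_S|=d^{\operatorname{rk}(S)}$. ∎

Part (a) shows that exact sharpness can depend on the arithmetic of $d$.

**Corollary 6.5.** *There are $\pi,\tau\in\mathcal P_{[180]}$ such that every $\pi$-OD tensor of side $d\ge2$ satisfies $\|\mathcal A_\tau\|_\sigma\le d^4\lambda_1$, and equality is possible if and only if $d\notin\{2,6\}$.*

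*Proof.* Let $M$ be the uniform matroid of rank two on four elements. Then $\pi_M$ has 18 blocks of size 10, and $\alpha(\pi_M,\tau_\emptyset)=10-12/2=4$. A code as in Theorem 6.4(a) is a pair of orthogonal Latin squares of order $d$. Such a pair exists exactly when $d\notin\{2,6\}$, by the theorems of Tarry and of Bose, Shrikhande and Parker; see [3]. ∎

**Corollary 6.6** (Undecidability). *No algorithm decides, given $k$ and partitions $\pi,\tau_1,\dots,\tau_m\in\mathcal P_{[k]}$, whether some $\pi$-OD tensor of some side $d\ge2$ is extremal at all of $\tau_1,\dots,\tau_m$.*

*Proof.* A matroid with a single basis is entropic. For any other matroid, the partitions in Definition 6.2 are computable. By Theorem 6.4(b), such an algorithm would contradict Theorem 6.1. ∎

**Remark 6.7.** Theorem 4.4 gives
$$\sum_{j=1}^m d^{-\alpha(\pi,\tau_j)}\|\mathcal A_{\tau_j}\|_\sigma\le m\lambda_1 .$$
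For fixed $d$, the $\pi$-OD tensors with $\lambda_1=1$ form a compact set. It is therefore undecidable whether the constant $m$ can be replaced by some $c_d<m$ for every $d\ge2$.

The possible gain is at most a factor depending on $k$. Indeed, for $d\ge|\mathcal P_{[k]}|$, take the codes of Theorem 4.4(b) for all $\tau$, on disjoint alphabets of size $\lfloor d/|\mathcal P_{[k]}|\rfloor$. Their union is $\pi$-decodable, and its tensor meets every bound up to such a factor. For smaller $d$, (1) suffices.

## 7. Discussion

For $\pi$-OD tensors of unrestricted dimensions, each unfolding has one of two behaviors. If $\nu(\pi,\tau)\ge2$, its spectral and nuclear norms are exactly $\lambda_1$ and $\sum_n\lambda_n$. Otherwise, its spectral norm can exceed $\lambda_1$ by a positive power of the side length, and $\alpha(\pi,\tau)$ is the optimal power. Thus the invariance theorem of [15] extends from the upper cone to the set $\{\tau:\nu(\pi,\tau)\ge2\}$, and no further.

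The exponents come from linear programs, but the exact constants are much harder. Corollary 6.5 ties them to combinatorial designs, and Corollary 6.6 rules out a general decision procedure for joint equality.

Our results compare an arbitrary unfolding with the largest weight, and hence with any invariant unfolding. We have not determined the optimal comparison between two unfoldings that both lie outside the invariance set. Nor do we settle whether [15, Theorem 4.8] has the optimal exponent for unstructured tensors at every pair of partitions. It would also be useful to close the logarithmic gap for unequal weights in Corollary 4.6.
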